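# How many place cells does a grid cell need? Sampling limits of pattern formation

Claude

*Autonomous unpublished manuscript*

## Abstract

The pattern formation theory of grid cells replaces the covariance of finitely many place cells by its translation-invariant limit. We determine when this replacement is safe, for $n$ place cells with independent uniform centers in a periodic square arena of side $L$. Our lower bounds assume that $n/L^2$ exceeds a fixed power of $\log L$. For the single-cell cubic Lagrangian, with center-surround tuning and band-limited maps, the threshold is $n\asymp L^5$. Above it, a suitable cubic coefficient makes every optimum approach a hexagonal grid. Below it, no coefficient does. Centers on a regular lattice need only $n=O(L^2)$. We then impose exact nonnegativity on any fixed number of orthonormal cells, with any smooth, even, rapidly decaying tuning curve. If $n=o(L^4)$, every optimal cell concentrates in a single patch covering a vanishing fraction of the arena. Our bound on the radius of the patch is sharp up to logarithms for one cell with Gaussian tuning.

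## 1 Introduction

How evenly must place cells cover an environment for a grid to be their best summary? Dordek et al. [1] obtained hexagonal maps by nonnegative PCA of place cell activity. Sorscher, Mel, Ganguli and Ocko [2, 3] explained such maps by pattern formation. In their account, a translation-invariant covariance selects a ring of wavevectors, and a cubic term, standing in for nonnegativity, selects a hexagon on that ring. They draw place cell centers at random and justify translation invariance by taking the number of cells to be large.

This assumption has been questioned through simulations with heterogeneous place fields [4] and through recordings [5]; see [6] for a recent review. Sampling thresholds for nonnegative PCA are known when the covariance has one planted direction [7], but that model has no spatial structure and no nearly degenerate ring. We know of no earlier result determining how many place cells the pattern formation argument requires.

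Here we show that it requires far more than are needed to cover the arena, even if all place cells have the same ideal tuning curve. A grid with $N$ firing fields occupies an arena of area $L^2\asymp N$, and about $N\log N$ random place cells already give an accurate covariance in operator norm. Yet the cubic mechanism needs order $N^{5/2}$ cells, and under exact nonnegativity an optimal map that fills the arena needs at least order $N^2$.

The second bound reflects the competition between stiffness and disorder identified by Larkin and by Imry and Ma [8], and made rigorous for spin systems in [9]. It resembles the localization of ground states in Poisson potentials [10]. Our problem is nonlinear, however, and the proof does not require knowing the optimal pattern in the absence of disorder.

## 2 Position encoding with finitely many place cells

The arena is the torus $(\mathbb R/L\mathbb Z)^2$, with $L\ge2$. Write $\langle f\rangle$ for the spatial average and $\|f\|^2=\langle f^2\rangle$. Fourier coefficients $\hat g_k$ are indexed by $k\in(2\pi/L)\mathbb Z^2$.

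The tuning curve $p$ is a fixed nonzero, real, even Schwartz function on $\mathbb R^2$, scaled so that $S=|\hat p|^2$ has maximum $1$. The centers $c_1,\dots,c_n$ are independent and uniform, with density $\rho=n/L^2$. Up to normalization, the quadratic form $g^T\Sigma g$ of [2] is
$$Q_n(g)=\frac1n\sum_i u_g(c_i)^2,\qquad u_g(c)=\int_{\mathbb R^2}p(x-c)g(x)\,dx .$$
We separate its mean from its sampling error $V$:
$$Q_n(g)=\|g\|^2-e(g)+V(g),\qquad e(g)=\sum_k(1-S(k))|\hat g_k|^2 .$$
We also write $V$ for the associated symmetric bilinear form and operator.

Call $p$ *ring-tuned* if $1-S(k)\asymp\min\{1,(|k|-1)^2\}$. A difference of two isotropic Gaussians of equal mass is ring-tuned in suitable units. Positive constants $c,C$ may change from line to line, and depend only on $p$ and the fixed parameters $K,m$ below.

**The cubic Lagrangian.** Fix $K\ge2$, and let $H$ be the space of real maps with wavevectors $|k|\le K$. This cutoff plays the role of finite spatial resolution; without it the cubic term is unbounded. The problem of [2, §3.2] becomes
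$$\text{maximize }\ \mathcal L_\varepsilon(g)=Q_n(g)+\varepsilon\langle g^3\rangle\quad\text{over } g\in H,\ \|g\|=1. \tag{1}$$
A square box admits no exactly regular hexagon [11], so by a *hexagonal grid* we mean
$$h(x)=\sqrt{2/3}\sum_{j=1}^3\cos\big(k_j\cdot(x-x_0)\big),\qquad k_1+k_2+k_3=0,\quad \big||k_j|-1\big|\le 1/L .$$
For large $L$, it has $\|h\|=1$ and $\langle h^3\rangle=\sqrt{2/3}$.

**Theorem 1.** *Let $p$ be ring-tuned and let $L\to\infty$.*

*(a) If $n/L^5\to\infty$, there are deterministic $\varepsilon_L>0$ for which the largest distance from a maximizer of (1) to the set of hexagonal grids tends to $0$ in probability.*

*(b) Suppose $n/L^5\to0$ and $\rho\ge(\log L)^{60}$. For every $\eta>0$ there is $\delta>0$ such that the following holds with probability at least $1-\eta$ for large $L$. For every $\varepsilon\ge0$, every maximizer of (1) is at distance greater than $\delta$ from every sum of three sinusoids on the torus.*

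*(c) If the centers instead form a $J\times J$ square lattice with $J>KL/\pi$, the conclusion of (a) holds deterministically.*

**Exact nonnegativity.** A *population* is a family of $m$ orthonormal, nonnegative maps $g_1,\dots,g_m$, with no frequency cutoff. Equivalently, these are nonnegative unit maps with disjoint supports, up to null sets. Its *value* is $\sum_jQ_n(g_j)$, and $F$ denotes the supremum of the values. This is the hard-constraint form of [2, Eq. 11].

**Theorem 2.** *For every $p$ and $m$ there is $C$ with the following property. Let $C\log L\le\rho\le L^2/10$, $R>0$ and $0<\delta<1$. With probability at least*
$$1-\frac{C\sqrt{\rho\log(L^2/\rho)}}{\delta R},$$
*in every population of value at least $F-R^{-2}$, each cell has at least $1-\delta$ of its squared norm in one disc of radius $R$.*

When $n=o(L^4)$ we can take $R=o(L)$ and $\delta\to0$ while the probability tends to $1$. By Cauchy–Schwarz, optimal cells then have vanishing correlation with every uniformly bounded pattern.

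**Proposition 3.** *Let $p$ be Gaussian, $m=1$ and $C\log^2L\le\rho\le L^2$. With probability at least $1-1/L$, no optimal map has half of its squared norm in a disc of radius $c\sqrt\rho/\log L$.*

## 3 The cubic term selects hexagons only above $n\asymp L^5$

### 3.1 Sampling noise competes with three-wave resonance

The exponent has a simple origin. About $L$ modes lie within $1/L$ of the ring, and their eigenvalues differ by $O(L^{-2})$. Sampling couples them through a random matrix of norm about $\sqrt{L/n}$. These two scales meet at $n=L^5$.

To make this precise, assume $p$ is ring-tuned. For $1/L\le w\le1$, define
$$\|g\|_w^2=\|g\|^2+e(g)/w^2,\qquad \Theta_w=\sup_{0\ne g\in H}|V(g)|/\|g\|_w^2 .$$
Appendix A proves two estimates for maps in $H$:
$$|\langle g_1g_2g_3\rangle|\le CLw\,\|g_1\|_w\|g_2\|_w\|g_3\|_w, \tag{2}$$
$$\mathbb E\,\Theta_w\le C\sqrt{w/\rho}\qquad\text{if } w\le(\log L)^{-18},\ \rho\ge\log L. \tag{3}$$
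Taking $w=\max\{1/L,\sqrt{e(g)}/\|g\|\}$ in (2) gives
$$|\langle g^3\rangle|\le C\|g\|^2\big(\|g\|+L\sqrt{e(g)}\big). \tag{4}$$

### 3.2 Above the threshold, a single hexagon wins

*Proof of Theorem 1(a).* We first find a hexagon that nearly fits the box. Identify $\mathbb R^2$ with $\mathbb C$, put $\omega=e^{2\pi i/3}$, and let $\theta$ be a uniform angle. The law of $(L/2\pi)(e^{i\theta},\omega e^{i\theta})$ modulo $\mathbb Z[i]^2$ has Fourier coefficients $J_0(L|a+b\omega|)$, where $a,b\in\mathbb Z[i]$ and $J_0$ is the Bessel function. Since $\omega\notin\mathbb Q(i)$, every nontrivial coefficient tends to zero. By Weyl's criterion, there are hexagonal grids $h_L$ with wavevectors within $o(1/L)$ of the ring. Thus $L^2e(h_L)\to0$.

By (3), $\mathbb E\,L^2\Theta_{1/L}\le C\sqrt{L^5/n}\to0$. Choose $\beta=\beta_L\to0$ so slowly that $L^2e(h_L)$ and $L^2\Theta_{1/L}$ are both $o(\beta)$, on events of probability tending to one. Set $\varepsilon_L=\beta/L^2$.

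Let $g$ be a maximizer and put $E=L^2e(g)$. Comparison with $h_L$ gives
$$-E+\beta\langle g^3\rangle+o(\beta)(1+E)\ge\beta\sqrt{2/3}.$$
By (4), this forces $E=O(\beta)$ and $\langle g^3\rangle\ge\sqrt{2/3}-o(1)$.

Let $f$ be the projection of $g$ onto the annulus $||k|-1|\le c_0/L$, for a small constant $c_0$. Then $\|g-f\|_{1/L}^2\le CE\to0$. Hence (2) gives $\langle f^3\rangle\ge\sqrt{2/3}-o(1)$.

If $k_1+k_2+k_3=0$ in this annulus, then $k_2,k_3$ lie within $Cc_0/L$ of $\omega k_1,\bar\omega k_1$, in some order. For small $c_0$, the lattice point $k_1$ therefore determines $\{k_2,k_3\}$. The resonant triples thus form disjoint hexagons $\{\pm k_1,\pm k_2,\pm k_3\}$, and the calculation of [2] applies. If hexagon $j$ carries squared norm $m_j$, the AM–GM inequality gives
$$\langle f^3\rangle=\sum_{\rm hexagons}12\,{\rm Re}\,(\hat f_{k_1}\hat f_{k_2}\hat f_{k_3})\le\sqrt{2/3}\sum_jm_j^{3/2},\qquad\sum_jm_j\le1 .$$
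Near equality forces one $m_j$ to tend to $1$. The three moduli in that hexagon must tend to $1/\sqrt6$, and their phases must sum to $o(1)$ modulo $2\pi$. So $g$ approaches a hexagonal grid. ∎

*Proof of Theorem 1(c).* The wavevectors of $u_g^2$ have length at most $2K<2\pi J/L$, so the lattice averages $u_g^2$ exactly. Thus $V=0$ on $H$, and the preceding proof applies. ∎

### 3.3 Below the threshold, no cubic coefficient works

We construct two competitors. One is adapted to the sampling noise, and wins when $\varepsilon$ is small. The other is a localized patch, and wins when $\varepsilon$ is large.

*Proof of Theorem 1(b).* Put $w_0=\rho^{-1/3}$. The hypotheses give $L^{-2}=o(w_0^2)$ and $w_0\le(\log L)^{-20}$. Let $A\ge1$ be a constant to be chosen.

Fix $h_0=\sqrt2\cos(k\cdot x)$ with $k$ within $C/L$ of the ring. Let $\Pi$ project onto the annulus $||k|-1|\le w_0$. For large $L$, the following hold together with probability at least $1-\eta$:

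1. $\Theta_{w_0}\le C_\eta w_0^2$ and $\Theta_{Aw_0}\le C_\eta\sqrt A\,w_0^2$, where $C_\eta$ does not depend on $A$.
2. $|V(f)|=o(w_0^2)$, uniformly over sums $f\in H$ of three sinusoids with $\|f\|\le1$.
3. $\|\Pi Vh_0\|\ge cw_0^2$.

The first follows from (3) and Markov's inequality. For the second, Hoeffding's inequality bounds $|n^{-1}\sum_ie^{i\xi\cdot c_i}|$ by $C\sqrt{\log L/n}=o(w_0^2)$ for all $0<|\xi|\le2K$, with probability tending to one. The quantity $|V(f)|$ is at most six times this bound. The third is Lemma A.4.

**The noise-adapted competitor.** Let $v=\Pi Vh_0/\|\Pi Vh_0\|$. Then $V(h_0,v)\ge cw_0^2$ and $e(v)+|V(v)|\le C'_\eta w_0^2$. For $0<s<1$,
$$Q_n(h_0+sv)-\|h_0+sv\|^2\ge\big(2cs-2C'_\eta s^2-o(1)\big)w_0^2 .$$
Fix a small $s$, normalize the map, and choose its sign so that the cubic term is nonnegative. For every $\varepsilon\ge0$ we obtain
$$\max\mathcal L_\varepsilon\ge1+c_\eta w_0^2, \tag{5}$$
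with $c_\eta>0$ independent of $A$.

**The localized competitor.** For $C/L\le w\le1/10$, let $b$ be the unit map with equal positive Fourier coefficients at the lattice points within $w$ of the sixth roots of unity, and no others. It has $\asymp(Lw)^2$ modes and at least $c(Lw)^4$ resonant triples. Hence $\langle b^3\rangle\ge cLw$ and $e(b)\le Cw^2$.

The average of $V$ over all translates of $b$ is exactly zero. Some translate therefore has $\mathcal L_\varepsilon\ge1+c\varepsilon Lw-Cw^2$. Put $T=\min\{(\varepsilon L)^2,\varepsilon L\}$. If $\varepsilon L^2$ exceeds a large constant, take $w$ to be a small multiple of $\min\{\varepsilon L,1\}$. Otherwise $T=O(L^{-2})$, and we use (5). In both cases,
$$\max\mathcal L_\varepsilon\ge1+c_1T-CL^{-2}. \tag{6}$$

**Maps near three sinusoids.** Suppose the unit map $g\in H$ is within $\delta$ of a sum of three sinusoids. Projecting onto their wavevectors gives $g=f+r$, with $\|r\|\le\delta$ and $e(g)=e(f)+e(r)$.

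Set $w=Aw_0$ and $B(\cdot)=e(\cdot)+w^2\|\cdot\|^2$. The ratio $\vartheta=\Theta_w/w^2$ is at most $C_\eta A^{-3/2}$, hence at most $1/4$ for large $A$. Then
$$2|V(f,r)|+|V(r)|\le4\vartheta^2B(f)+(\tfrac14+\vartheta)B(r)\le\tfrac12e(g)+\big(4C_\eta^2/A+A^2\delta^2\big)w_0^2 .$$
Choosing $A$ large and then $\delta$ small gives
$$Q_n(g)\le1-\tfrac12e(g)+\tfrac18c_\eta w_0^2 .$$

Since $\|f\|_\infty\le\sqrt6$, expanding $(f+r)^3$ and applying (4) to $r$ gives $\langle g^3\rangle\le C+C\delta^2L\sqrt{e(g)}$. Maximizing over $e(g)\in[0,1]$, we find
$$\mathcal L_\varepsilon(g)\le1+\tfrac18c_\eta w_0^2+C\varepsilon+C\delta^2T .$$
For any fixed $a>0$ and large $L$, we have $\varepsilon\le aT+1/(4aL^2)$ for all $\varepsilon\ge0$. Taking $a$ small, and decreasing $\delta$ if needed, yields
$$\mathcal L_\varepsilon(g)\le1+\tfrac14c_\eta w_0^2+\tfrac12c_1T .$$
For large $L$ this is strictly below the average of the lower bounds (5) and (6). So $g$ is not a maximizer. ∎

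## 4 Multiple nonnegative cells localize when $n\ll L^4$

If a cell has mass in two distant regions, then confining it to either region is nearly optimal. We show that such near ties are unlikely, because slightly contracting the centers in one region breaks the tie while changing their distribution little. This adapts the idea behind Wegner's estimate [12] to a constrained problem.

*Proof of Theorem 2.* Rescale maps so that $\int g^2=1$. The value of a cell is then $\rho^{-1}\sum_iu_g(c_i)^2$. Set
$$r=10^{-m}R,\qquad \ell=\log(L^2/\rho),\qquad \tau=\frac1{r\sqrt{\rho\ell}},\qquad\Delta=\frac{C_0}{\delta r^2},$$
where $C_0$ is a large constant. We may assume $R\le L$. By enlarging the constant in the theorem, we may also assume that $r$ is large and $\Delta/\tau$ is small, since otherwise the claim is vacuous.

Partition the torus into equal squares with side in $[\gamma/2,\gamma]$, where $\gamma$ is a small constant. Call the centers *regular* if every square contains between $1-\gamma$ and $1+\gamma$ times its expected number. By Chernoff's bound, this fails with probability at most $L^{-10}$.

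Let $Z$ be a square lattice on the torus with spacing in $[r/4,r/2]$. Choose smooth functions $\chi_z\ge0$, supported in the discs $D(z,r)$ for $z\in Z$, such that
$$\sum_z\chi_z^2=1,\qquad\sum_z|\chi_z(x)-\chi_z(y)|^2\le C|x-y|^2/r^2 .$$
Call a population *good* if its value is at least $F-\Delta$ and each cell is supported in one of these discs.

**A spread-out cell creates a tie.** Assume the centers are regular, and take a population of value at least $F-R^{-2}$. Independently for each $j$, choose $z_j$ with probability $\int\chi_{z_j}^2g_j^2$, and replace $g_j$ by the normalization of $\chi_{z_j}g_j$.

The result is again a population, so its value is at most $F$. By Lemma B.1, its expected value is at least $F-C/r^2$. For large $C_0$, Markov's inequality shows that it is good with probability at least $1-\delta/2$. In particular, good populations exist.

Now suppose $g_j$ has squared norm greater than $\delta$ outside every disc of radius $R$. Resample $z_j$ alone to obtain $z_j'$. With probability greater than $\delta$, the two points are more than $R-r$ apart. Hence there are two good populations that differ only in cell $j$, whose two discs are this far apart.

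Put $z=z_j$, and consider the $m$ annuli $D(z,4s)\setminus D(z,s)$ with $s\in\{r,10r,\dots,10^{m-1}r\}$. The disc of each other cell meets at most one annulus, so some annulus meets none. The following event therefore occurs for some $z$, $s$ and $1\le k\le m$.

> $\mathcal A(z,s,k)$: the centers are regular, and there are two good populations, with respectively $k$ and $k-1$ cells supported in $D(z,s)$, and with all remaining cells supported outside $D(z,4s)$.

**Contraction breaks the tie.** Fix $z,s,k$ and abbreviate this event to $\mathcal A$. Let $\Phi_t$ be the flow of the vector field $-(x-z)\chi(|x-z|/s)$, where $0\le\chi\le1$ is a fixed smooth cutoff, equal to $1$ on $[0,2]$ and $0$ beyond $3$. Write $\mathbf c_t=(\Phi_tc_i)_i$, and let $F(t)$ be the optimal value for these centers.

Lemma B.2 provides a constant $\lambda>0$ such that, starting from centers in $\mathcal A$ and flowing for at most time $\tau$ in either direction:

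- The two good populations can be transported so that their values change at rates within $\lambda/2$ of $2k\lambda$ and $2(k-1)\lambda$, respectively.
- The value of any population supported outside $D(z,4s)$ changes at rate at most $\lambda/2$.

Suppose $\mathbf c_t,\mathbf c_{t'}\in\mathcal A$ with $0\le t<t'\le\tau$. Transport the population with $k$ inner cells forward from $t$, and the one with $k-1$ inner cells backward from $t'$. This gives
$$F(t')\ge F(t)-\Delta+(2k-\tfrac12)\lambda(t'-t),$$
$$F(t)\ge F(t')-\Delta-(2k-\tfrac32)\lambda(t'-t).$$
Adding the two inequalities yields $t'-t\le2\Delta/\lambda$.

**Only a few regions matter.** Let $\mathcal B=\mathcal B(z,s)$ be the event that every population supported outside $D(z,4s)$ has value less than $F-\Delta$. If $\mathbf c_t\in\mathcal A$ for some $t\le\tau/2$, then at time $\tau$ the optimum exceeds all such values by at least $\lambda\tau/2-\Delta>\Delta$. Consequently,
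$$\int_0^{\tau/2}\mathbf 1\{\mathbf c_t\in\mathcal A\}\,dt\le\frac{2\Delta}{\lambda}\,\mathbf 1\{\mathbf c_\tau\in\mathcal B\}.$$
Take expectations, and use Lemma B.3 on both sides to return to uniform centers:
$$\mathbb P(\mathcal A)\le C(\Delta/\tau)\,\mathbb P(\mathcal B)+C\rho/L^2. \tag{7}$$

For regular centers, fix one good population. The event $\mathcal B(z,s)$ requires $D(z,4s)$ to meet one of its $m$ discs, which is possible for at most $C$ pairs $(z,s)$. Irregular centers contribute at most $CL^{-8}$, so $\sum_{z,s}\mathbb P(\mathcal B(z,s))\le C$.

Summing (7) over the $O(L^2/r^2)$ triples $(z,s,k)$ bounds the total failure probability by
$$C\Delta/\tau+C\rho/r^2+L^{-10}\le C\sqrt{\rho\ell}/(\delta R).\qquad∎$$

## 5 Discussion

An accurate covariance does not guarantee an accurate optimal pattern. A map spanning the arena is held together by differences of order $L^{-2}$ in the objective, so small sampling errors can change it. The arrangement of the place cells also matters: for the cubic Lagrangian, regular placement reduces the requirement from order $N^{5/2}$ to $O(N)$.

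These results are asymptotic statements about global optima. They do not contradict simulations in small arenas, and a localized map may still look hexagonal within its patch. They do not cover saturating nonlinearities, populations growing with $L$, or networks trained to path integrate. For center-surround tuning under exact nonnegativity, we have proved only the lower bound of order $N^2$. Whether that many cells suffice remains open.

## A Estimates near the ring

Throughout this appendix, $p$ is ring-tuned, $L$ is large and $1/L\le w\le1$. Put $b_k=(1+(1-S(k))/w^2)^{-1}$ for $|k|\le K$, and $b_k=0$ otherwise. Then $\|g\|_w^2=\sum_{|k|\le K}|\hat g_k|^2/b_k$. The first two lemmas are weighted versions of the circle-intersection argument of [13].

**Lemma A.1.** *We have $\sum_kb_k\le CL^2w$, and*
$$\sum_kb_kb_{\xi-k}\le\begin{cases}CL^2w^{3/2}|\xi|^{-1/2},&0<|\xi|\le2K,\\ CL^2w^2,&1/2\le|\xi|\le3/2.\end{cases}$$

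*Proof.* We have $b_k\le C\varphi(|k|)$, where $\varphi(a)=(1+(a-1)^2/w^2)^{-1}$. Since $w\ge1/L$, this majorant changes by a bounded factor across a lattice cell. Each sum is therefore at most $CL^2$ times the corresponding integral over a bounded region. The first claim follows.

For the others, the region $||k|-1|>1/10$ contributes $O(w^3)$ to the integral. In the remaining region, fix $a=|k|$ and write $|\xi-k|^2=a^2+|\xi|^2-2a|\xi|\cos\theta$. The condition $||\xi-k|-1|\le y$ confines $\cos\theta$ to an interval of length $Cy/|\xi|$. It thus confines $\theta$ to a set of measure $C\sqrt{y/|\xi|}$.

If $1/2\le|\xi|\le3/2$ and $y\le1/10$, then $|\sin\theta|\ge c$ on this set, so its measure is at most $Cy$. That bound is trivial for larger $y$. Summing over $y=2^jw$ with weights $4^{-j}$ bounds $\int\varphi(|\xi-k|)\,d\theta$ by $C\sqrt{w/|\xi|}$ and by $Cw$ in the two cases. The radial integral supplies a further factor $Cw$. ∎

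**Lemma A.2.** *Inequality (2) holds.*

*Proof.* By Cauchy–Schwarz and Lemma A.1, the part of $g_1g_2$ with $1/2\le|\xi|\le3/2$ has norm at most $CLw\|g_1\|_w\|g_2\|_w$. The part of $g_3$ at the other frequencies has norm at most $Cw\|g_3\|_w$. Finally, $\|g_1g_2\|\le\|g_1\|_\infty\|g_2\|\le CL\sqrt w\,\|g_1\|_w\|g_2\|$. Add the two contributions to $\langle g_1g_2g_3\rangle$. ∎

**Lemma A.3.** *Inequality (3) holds.*

*Proof.* We use the following consequence of [14, Theorem 1.2]. For symmetric $d\times d$ matrices $X_i$, $d\ge2$, and independent standard Gaussians $\gamma_i$,
$$\mathbb E\Big\|\sum_i\gamma_iX_i\Big\|\le C\big(\sigma+v(\log d)^{3/2}\big), \tag{8}$$
where $\sigma^2=\|\sum_iX_i^2\|$ and $v^2=\sup_{\|M\|_{\rm HS}\le1}\sum_i|{\rm tr}\,X_iM|^2$.

Partition the torus into equal squares with side in $[1/2,1]$. Let $\kappa\rho$ be the largest number of centers in a square. Chernoff's bound gives $\mathbb E\kappa\le C$.

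A trigonometric polynomial $f$ with frequencies at most $2K$ equals its convolution with a fixed Schwartz function. So $|f(c)|\le C(\Omega*|f|)(x)$ whenever $|x-c|\le2$, where $\Omega(x)=(1+|x|)^{-4}$. Summing over squares and applying Young's inequality gives
$$\frac1n\sum_i|f(c_i)|^2\le C\kappa\|f\|^2. \tag{9}$$

By Gaussian symmetrization, it suffices to bound the expected supremum of $|n^{-1}\sum_i\gamma_iu_g(c_i)^2|$ over $\|g\|_w\le1$. Condition on the centers. Let $\hat\psi(\xi)=\hat\psi_0(\xi/w^{2/3})$, where $0\le\hat\psi_0\le1$ is smooth and radial, equals $1$ on the unit disc, and vanishes beyond radius $2$. Split $u_g^2$ into $\psi*u_g^2$ and the remainder.

*Low frequencies.* The first part contributes $\langle u_g^2Y\rangle$, where $Y(x)=\rho^{-1}\sum_i\gamma_i\psi^{\rm per}(c_i-x)$ and $\psi^{\rm per}$ is the periodization of $\psi$. By (9) and Parseval, ${\rm Var}\,Y(x)\le C\kappa w^{4/3}/\rho$. By Bernstein's inequality for trigonometric polynomials, $\|Y\|_\infty$ is at most twice the maximum of $|Y|$ on a fixed net of $CL^2$ points. Since $\langle u_g^2\rangle\le1$, the expected contribution is at most
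$$Cw^{2/3}\sqrt{\kappa\log L/\rho}\le C\sqrt{\kappa w/\rho}.$$

*High frequencies.* Work in the Hilbert space $(H,\|\cdot\|_w)$, of dimension $d\le CL^2$. Let $y(c)$ represent the functional $g\mapsto u_g(c)$, and put $P(c)=y(c)y(c)^T$. Then $\|y(c)\|_w^2=\sum_kS(k)b_k\le CL^2w$. The matrices in (8) are
$$X_i=\frac1n\int P(c_i-x)\,d\nu(x),\qquad\nu=\delta_0-\psi\,dx,$$
and $\nu$ has bounded total variation. By Cauchy–Schwarz,
$$X_i^2\preceq CL^2w\,n^{-2}\int P(c_i-x)\,d|\nu|(x).$$
By (9), $\|n^{-1}\sum_iP(c_i-x)\|\le C\kappa$ for every $x$. Hence $\sigma^2\le C\kappa w/\rho$.

In the complex orthonormal basis $\sqrt{b_k}\,e^{ik\cdot x}$, the coordinates of $y(c)$ are $\hat p(k)\sqrt{b_k}\,e^{-ik\cdot c}$. Also, $|\hat\nu|\le1$ and $\hat\nu$ vanishes on $|\xi|\le w^{2/3}$. For $\|M\|_{\rm HS}\le1$, Cauchy–Schwarz and Lemma A.1 therefore give
$$\|\nu*{\rm tr}(PM)\|^2\le\max_{|\xi|\ge w^{2/3}}\sum_kb_kb_{\xi-k}\le CL^2w^{7/6}.$$
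Applying (9) yields $v^2\le C\kappa w^{7/6}/\rho$. Since $w^{1/12}(\log L)^{3/2}\le1$, inequality (8) bounds this part by $C\sqrt{\kappa w/\rho}$ as well. Now average over the centers. ∎

**Lemma A.4.** *In the setting of §3.3, $\|\Pi Vh_0\|\ge cw_0^2$ with probability tending to one.*

*Proof.* Let $y(c)$ represent $g\mapsto u_g(c)$ on the range of $\Pi$, now with the norm $\|\cdot\|$. Since $Lw_0\to\infty$, its squared norm is a constant $M\asymp L^2w_0$.

Put $U_i=u_{h_0}(c_i)y(c_i)$, so that $\Pi Vh_0=n^{-1}\sum_i(U_i-\mathbb EU_i)$. We have $\|U_i\|^2\le2M$, $\mathbb E\|U_i\|^2\ge M/2$ and $\|\mathbb EU_i\|\le1$. The covariance of $U_i$ has operator norm at most $2$ and trace at most $2M$, so its squared Hilbert–Schmidt norm is at most $4M$.

Expanding the square shows that $\|\Pi Vh_0\|^2$ has mean $\asymp M/n\asymp w_0^4$ and variance at most $C(M^2/n^3+M/n^2)=o(M^2/n^2)$. Chebyshev's inequality finishes the proof. ∎

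## B Cutting and contracting nonnegative maps

Lemmas B.1–B.3 use the notation, normalization and reductions of Section 4.

Regular centers satisfy two quadrature estimates. With $\Omega(x)=(1+|x|)^{-4}$ and $\int g^2=1$,
$$\rho^{-1}\sum_i(\Omega*|g|)(c_i)^2\le C, \tag{10}$$
$$\Big|\rho^{-1}\sum_i(f_1*g)(c_i)(f_2*g)(c_i)-\int(f_1*g)(f_2*g)\Big|\le C\gamma, \tag{11}$$
uniformly for $f_1,f_2$ in a fixed bounded set of Schwartz functions. The first holds because $\Omega*|g|$ varies by a bounded factor on each square. The second holds because the product, and its gradient, are bounded by $C(\Omega*|g|)^2$.

**Lemma B.1.** *For regular centers and $\int g^2=1$,*
$$\sum_z\rho^{-1}\sum_iu_{\chi_zg}(c_i)^2\ge\rho^{-1}\sum_iu_g(c_i)^2-C/r^2 .$$

*Proof.* We use the integral-kernel form of the IMS localization formula [15]:
$$u_g(c)^2-\sum_zu_{\chi_zg}(c)^2=\frac12\iint p(x-c)p(y-c)g(x)g(y)\sum_z(\chi_z(x)-\chi_z(y))^2\,dx\,dy .$$
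The right side is at most $Cr^{-2}(\Omega*|g|)(c)^2$. Apply (10). ∎

**Lemma B.2.** *Let $\lambda=\sup\int_{\mathbb R^2}(p*g)^2>0$, taken over nonnegative unit maps in $L^2(\mathbb R^2)$. Suppose the centers $\mathbf c_0$ are regular and $|t|\le\tau$.*

*(i) For a population supported outside $D(z,4s)$, the value at $\mathbf c_t$ has derivative at most $\lambda/2$ in absolute value.*

*(ii) Consider a good population with $k$ cells in $D(z,s)$ and the others outside $D(z,4s)$. It extends to a family of populations whose value at $\mathbf c_t$ has derivative within $\lambda/2$ of $2k\lambda$.*

*Proof.* Moving centers stay at distance at least $s$ from the outer cells, and have speed at most $3s$. By regularity and the rapid decay of $p$, each outer cell contributes $O(s^{-10})$ to the derivative. This proves (i).

For (ii), take $z=0$. Replace each inner cell by $g^t(x)=e^tg(e^tx)$, and leave the outer cells unchanged. This preserves norms, nonnegativity and disjointness.

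Put $p_t(x)=e^{-t}p(e^{-t}x)$ and $q_t(g)=\int_{\mathbb R^2}(p_t*g)^2$, regarding $g$ as a compactly supported map on the plane. A change of variables gives
$$(p*g^t)(e^{-t}c)=(p_t*g)(c),\qquad\text{so}\qquad q_t(g)=e^{2t}q_0(g^t)\le e^{2t}\lambda .$$

Centers in $D(0,3s/2)$ move exactly by $c\mapsto e^{-t}c$. All other centers, and all other periodic images, stay at distance at least $s/4$ from the support of $g^t$. They contribute $O(s^{-10})$ to the value and its derivative. Applying (11) to $p_t$ and $\partial_tp_t$ shows that the value of the cell has derivative
$$\partial_tq_t(g)+O(\gamma+s^{-10}). \tag{12}$$

It remains to estimate $\partial_tq_t(g)$. Fix a small $a>0$. Take $m$ disjoint translates of a compactly supported near-maximizer of $q_0$. By (11), $F\ge m\lambda-a$ when $\gamma$ is small and $L$ is large. Likewise, each cell $g$ of a good population has value at most $q_0(g)+a\le\lambda+a$. Once $\Delta\le a$, each such cell therefore satisfies $q_0(g)\ge\lambda-(m+2)a$.

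The function $\zeta(t)=e^{2t}\lambda-q_t(g)$ is nonnegative and has $\zeta(0)\le Ca$. Young's inequality gives $|\zeta''|\le C$ on $[-1,1]$. Taylor's formula at $t=\pm\sqrt a$ then gives $|\zeta'(0)|\le C\sqrt a$. Hence $\partial_tq_t(g)=2\lambda+O(\sqrt a+\tau)$ for $|t|\le\tau$. Insert this in (12) and sum over the cells. ∎

**Lemma B.3.** *Let $\mathbb P_t$ be the law of $\mathbf c_t$, with $0\le t\le\tau$. For every event $\mathcal E$,*
$$\mathbb P_t(\mathcal E)\le C\big(\mathbb P(\mathcal E)+\rho/L^2\big),\qquad\mathbb P(\mathcal E)\le C\big(\mathbb P_t(\mathcal E)+\rho/L^2\big).$$

*Proof.* Under $\mathbb P_t$, the centers are independent with density $1+f$ relative to the uniform law. Here $\langle f\rangle=0$, $|f|\le C\tau$, and $f$ is supported in $D(z,3s)$.

We have $\ell\ge2$ and $\ell\tau\le1$. For $a\in\{\ell,1-\ell\}$, Taylor's formula gives
$$\langle(1+f)^a\rangle^n\le\exp(C\ell^2\tau^2\rho s^2)\le e^{C\ell}.$$
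By Hölder's inequality, $\mathbb P_t(\mathcal E)\le C\,\mathbb P(\mathcal E)^{1-1/\ell}$, and the same holds with the two laws exchanged. Finally, $x^{1-1/\ell}\le e\,(x+e^{-\ell})$ for $x\ge0$, and $e^{-\ell}=\rho/L^2$. ∎

**Proof of Proposition 3.** Return to the normalization $\|g\|=1$. We use Oliveira's inequality [16, Lemma 1]. If $Y_i$ are i.i.d. vectors with $|Y_i|^2\le M$ and $\|\mathbb EY_iY_i^T\|\le1$, then for $0<t\le1$,
$$\mathbb P\Big(\Big\|\frac1n\sum_iY_iY_i^T-\mathbb EY_1Y_1^T\Big\|>t\Big)\le4n^2e^{-cnt^2/M}.$$
The bound does not depend on the dimension, so it extends to separable Hilbert spaces by finite-dimensional approximation.

For Gaussian tuning, $1-S(k)\asymp\min\{1,|k|^2\}$. Put $\mu=C_1\log^2L/\rho\ge L^{-2}$. Let $Y_i$ represent $g\mapsto\sqrt\mu\,u_g(c_i)$ for the squared norm $e(g)+\mu\|g\|^2$. The inequality applies with
$$M=\mu\sum_k\frac{S(k)}{1-S(k)+\mu}\le C\mu L^2\log L .$$
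Take $t=\mu/2$ and $C_1$ large, and recall that $n\le L^4$. With probability at least $1-1/L$, every unit map satisfies $|V(g)|\le\frac12(e(g)+\mu)$.

The constant map has value $1$. An optimal map therefore has $e(g)\le V(g)$, and hence $e(g)\le\mu$.

Split this map at frequency $a\sqrt\mu$, where $a$ is a large constant. The lower bound on $\rho$ ensures $a\sqrt\mu\le1$. The high-frequency part has norm at most $C/a$. The low-frequency part has supremum at most $CaL\sqrt\mu$. For any disc $D$ of radius $R$, it follows that
$$\|g\mathbf 1_D\|\le C/a+CaR\sqrt\mu .$$
This is less than $1/2$ when $R=c\sqrt\rho/\log L$ with $c$ small. ∎
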